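# Regret Bounds for Branching Bandits with Realizable Gittins Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a branching bandit, pulling an arm yields a reward and releases new arms, and it is optimal to always pull an arm with the largest Gittins index. We study how to learn this policy when the only thing known about rewards and transitions is that the index belongs to a given function class. For every finite class we obtain regret of order $\sqrt T$ up to a logarithm, with a factor that is logarithmic in the size of the class and polynomial in the horizon and the number of arms. No completeness or coverage condition is needed, and the environment may change in every episode. For linear classes a polynomial-time algorithm achieves the same rate. The main tool is a calibration inequality for nested asymmetric least squares problems, which shows that errors are not amplified along the tree.

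## 1 Introduction

Consider a known forest with $M$ nodes and depth $D$, whose nodes are called arms. At the start of an episode the roots are available. Pulling an available node $\nu$ uses it up, yields a reward $r_\nu\in[0,1]$, and makes its children available. Each node is *terminal* with probability $1-\beta$, independently of everything else, where $\beta\in[0,1)$. The episode ends when a terminal node has been pulled or no node is left. The expected total reward is therefore the usual discounted reward, and the expected number of pulls is at most $H:=1/(1-\beta)$.

Every node has a hidden state $\theta_\nu$. Given $\theta_\nu$, a Markov kernel generates $r_\nu$ and the states of the children, using randomness that is independent across nodes. Once $\nu$ is available, the learner sees a context $x_\nu\in X$, which is a function of $\theta_\nu$.

These are the branching bandits of Weiss [22], see also [24], on a finite forest. Random offspring can be represented by subtrees without reward. The model contains scheduling under out-tree precedence constraints [7], and it describes best-first search in which an expansion reveals new candidates. If the forest consists of disjoint paths, it is the classical bandit problem of Gittins [14]. In all cases an optimal policy pulls an available node with the largest *Gittins index* $\sigma_\nu$, see [20] for a recent survey.

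We consider $T$ episodes. Before each of them, an adversary who knows the past chooses the root states and all kernels. The regret $\mathrm{Reg}_T$ is the expected total reward of the optimal policies, which know the kernels and see the states, minus that of the learner. Our only assumption concerns a known class $F$ of functions $X\to[0,1]$: there is an $f^*\in F$ such that
$$|f^*(x_\nu)-\sigma_\nu|\le\varepsilon\qquad\text{for all nodes and all episodes.}\tag{1}$$
For $\varepsilon=0$ we say that the index is *realizable*.

Atsidakou et al. [4] introduced an assumption of this type for Pandora's box, where each arm is pulled at most once. They proved regret $O(T^{5/6})$ for linear classes and suggested extending the framework to other stochastic optimization problems. Belloni et al. [6] obtained $\tilde O(\sqrt T)$ under a curvature condition. For $n$ non-branching arms with $S$ states each, Gast et al. [13] achieve $\tilde O(S\sqrt{nT})$ by estimating the transition matrices. Indices have also been fitted by neural networks [10].

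For branching bandits, to our knowledge, it has been open whether (1) allows learning with polynomially many episodes at all. Generic results do not answer this. Treating the policies as experts [5] costs a power of either $|F|$ or the exponential number of pull sequences. Value-based methods such as [17] require a class that is closed under Bellman updates. Without such a condition, even a linearly realizable optimal value function can require exponentially many samples [23].

To see what branching changes, note that the index solves an asymmetric least squares problem,
$$\sigma_\nu=\arg\min_y\ \mathbb E\big[(1-\beta)(r_\nu-y)^2+\beta\,(V^\sigma_\nu-y)_+^2\ \big|\ \theta_\nu\big],\tag{2}$$
where $V_\nu^\sigma$, defined in Section 2, is the level at which an optimal search below $\nu$ ends. On a path, one run to termination reveals this level for all candidates $f\in F$ at once. In a tree, a run reveals it only for the search order that was used. The target in (2) is thus biased by the learner's own errors further down, and the biased problem need not have a solution in $F$. An analysis that loses a constant factor per level gives a bound that is exponential in $D$.

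Our first goal is an inequality that avoids this loss. Theorem 4 bounds the index errors on a suitable set of nodes by a weighted sum of residuals that the learner can observe. Our main goal is to turn it into a regret bound. For every finite realizable class we obtain
$$\mathrm{Reg}_T\le C\,H^{5/2}D^3M\sqrt{T\ln|F|\ln T}.$$
For linear classes of dimension $d$ we give a polynomial-time algorithm with regret $\mathrm{poly}(H,D)\,Md\sqrt T\ln T$. We also show that, even for linear classes, the factor $M$ cannot be replaced by a power of $\ln M$.

Section 2 contains the calibration inequality and related properties of a single episode. The algorithms and regret bounds follow in Section 3, and all proofs are collected in Section 4.

## 2 Properties of the Index Residual: Calibration and Regret Inequalities

In this section we fix one episode and condition on the past. We add a virtual non-terminal node $o$ as the parent of all roots. We write $\nu\prec\mu$ if $\nu$ is a strict ancestor of $\mu$, and $|\nu|$ for the depth, with $|o|=0$. Paths are denoted like intervals, e.g. $[\nu,\mu]$. The subtree of $\nu$ includes $\nu$. A node is *reachable* if none of its strict ancestors is terminal. We denote by $P$ the set of pulled nodes together with $o$, and by $\tau$ the terminal node that ends the episode. If there is none, we put $r_\tau:=0$.

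Let $\mathcal O_\nu$ be the $\sigma$-algebra generated by the learner's internal randomness and by the randomness of all nodes outside the subtree of $\nu$. Both $\theta_\nu$ and, for every policy, the event $\{\nu\in P\}$ are $\mathcal O_\nu$-measurable. Since termination is independent of the rewards, the expected total reward of a policy equals $H\,\mathbb E\,r_\tau$.

A *labelling* $z$ assigns to each node a number $z_\nu\ge0$ that depends only on the states on the path to $\nu$ and on the learner's randomness, with $z_o=0$. A *$z$-greedy* policy always pulls an available node with the largest label. With $\max\emptyset:=0$, we define
$$\kappa^z_\nu:=\max_{\mu\succeq\nu\text{ terminal}}\ \min_{l\in[\nu,\mu]}z_l,\qquad V^z_\nu:=\max_{\mu\text{ child of }\nu}\kappa^z_\mu .$$
Thus $\kappa_\nu^z=z_\nu$ if $\nu$ is terminal, and $\kappa^z_\nu=\min\{z_\nu,V^z_\nu\}$ otherwise. The *residual* of $\nu$ is
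$$\xi^z_\nu:=\begin{cases}r_\nu-z_\nu&\text{if $\nu$ is terminal,}\\ (V^z_\nu-z_\nu)_+&\text{otherwise.}\end{cases}$$
Starting at the leaves, the index $\sigma_\nu\in[0,1]$ is the unique solution of $\mathbb E[\xi_\nu^\sigma\mid\theta_\nu]=0$, which is the first-order condition of (2). Section 4.1 verifies that this agrees with the classical definition. By independence across nodes,
$$\mathbb E[\xi^\sigma_\nu\mid\mathcal O_\nu]=0,\qquad\nu\ne o.\tag{3}$$

The first lemma is a pathwise form, for arbitrary labellings, of the prevailing charge argument in [21]. See also [19, 8] for its use in search problems.

**Lemma 1.** *For every labelling $z$ and every policy we have $r_\tau\le\sum_{\nu\in P}\xi^z_\nu$, with equality if the policy is $z$-greedy. In particular, $\sigma$-greedy policies are optimal, and their value is $H\,\mathbb E\,V_o^\sigma$.*

To observe the residual of a chosen node $J\neq o$, we raise the labels of its ancestors and descendants. A *probe of $J$* with boosts $s_l\ge0$ is the $b$-greedy policy for the labelling
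$$b_l:=z_l+s_l\ \text{ if }o\prec l\preceq J,\qquad b_l:=z_l+s_J\ \text{ if }l\succ J,\qquad b_l:=z_l\ \text{ otherwise},$$
where ties are broken in favour of $J$, its ancestors and its descendants. Whether the probe arrives at $J$ depends on the competing branches. We therefore define
$$U_l:=\max\{\kappa^z_\mu:\mu\text{ is a sibling of some }j\preceq l\},\qquad g_l:=(U_l-z_l)_+ .$$
The *gap* $g_l$ is $\mathcal O_l$-measurable, but in general the learner does not observe it.

**Lemma 2.** *For a probe of $J$ the following statements hold.*

*i) Every pulled node $\nu$ is reachable and satisfies $g_l\le b_l-z_l$ for all $l\preceq\nu$.*

*ii) If $J$ is reachable and $g_l\le s_l$ for all $l\in(o,J]$, then $J$ is pulled.*

*iii) If $J$ is pulled, then $\xi^z_J$ is observed. It equals $r_J-z_J$ if $J=\tau$, it equals $(\min_{l\in(J,\tau]}z_l-z_J)_+$ if $J\prec\tau$, and it is zero otherwise.*

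For the rest of this section, $z$ takes values in $[0,1]$. We write $z^*_\nu:=f^*(x_\nu)$ and $\Delta_\nu:=z^*_\nu-z_\nu$, with $\Delta_o=0$. The next definition identifies the descendants whose errors can bias the residual of a node.

**Definition 3.** We write $\nu\rightsquigarrow\mu$ if $\nu\prec\mu$, no node of $[\nu,\mu)$ is terminal, and
$$g_l\le g_\nu+|\Delta_\nu|+|\Delta_l|\qquad\text{for all }l\in(\nu,\mu].$$
A random set of nodes $\mathcal A$ is *closed* if $o\in\mathcal A$, if $\{\nu\in\mathcal A\}\in\mathcal O_\nu$ for all $\nu$, and if $\nu\in\mathcal A$ and $\nu\rightsquigarrow\mu$ imply $\mu\in\mathcal A$.

**Theorem 4 (Calibration inequality).** *Let $\mathcal A$ be closed, let $q\in\{1,2\}$, and let $\varphi_\nu$ be an $\mathcal O_\nu$-measurable subgradient of $|\cdot|^q/q$ at $\Delta_\nu$. Then*
$$\mathbb E\sum_{\nu\in\mathcal A}|\Delta_\nu|^q\le qH\Big(\mathbb E\sum_{\nu\in\mathcal A}|\nu|\,\varphi_\nu\,\xi^z_\nu+2\varepsilon DM\Big).$$

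For a single asymmetric least squares problem, a quadratic calibration inequality and the resulting variance bound are given in [11]. Theorem 4 plays the same role for the nested problems (2). The residuals on its right-hand side use the learner's own biased targets, so individual summands can have negative mean. The proof cancels each such loss against a gain deeper in the tree. It rests on a contraction property of order-preserving maps of the kind studied in [9].

The last result of this section shows that the errors on a closed set also control the regret.

**Lemma 5.** *Let $b\ge z$ be a labelling, and let $\mathcal A$ be a closed set containing all nodes pulled by a $b$-greedy policy. Then the regret of this policy in the episode is at most*
$$H\,\mathbb E\Big[2D\sum_{\nu\in\mathcal A}|\Delta_\nu|+\sum_{\nu\in P}(b_\nu-z_\nu)\Big]+4\varepsilon H^2 .$$

## 3 Learning Algorithms and Regret Bounds

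From now on, sums over nodes exclude $o$, and $C$ denotes a universal constant unless stated otherwise.

The whole forest is a closed set, but probing arbitrary nodes can cost constant regret per episode. To achieve $\sqrt T$, the boosts have to be about as small as the unknown errors. For finite classes we draw the boost from a heavy-tailed distribution, in the spirit of inverse gap weighting [2, 12]. Each candidate then selects the boost it needs by importance weighting.

Given a distribution $p$ on $F$, let $z(x)$ be a median of $f(x)$ under $p$. We can choose $\chi(f,x)\in[-1,1]$ such that $\sum_fp(f)\chi(f,x)=0$ and $\chi(f,x)=\operatorname{sign}(f(x)-z(x))$ whenever $f(x)\ne z(x)$. Then
$$p_x^\pm(f):=(1\pm\chi(f,x))\,p(f)$$
are probability distributions, namely the upper and the lower half of $p$.

**Algorithm 1.** Fix $a\in(0,1]$, set $\eta:=a/(96HMD^5)$, and start with the uniform distribution $p$ on $F$. In each episode:

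1. Draw a node $J$ and a number $u\in(0,1)$ uniformly. Probe $J$ with the labels $z_\nu:=z(x_\nu)$ and the constant boost $s:=\min\{1,a/u\}$.

2. If $J$ was not pulled, put $Y(f):=0$ for all $f$. Otherwise draw $f_j^\pm\sim p^\pm_{x_j}$ independently for $j\preceq J$, and define
$$\ell_\nu(f):=|f(x_\nu)-z_\nu|+2\sum_{j\prec\nu}|f(x_j)-z_j|,$$
$$S_\nu(f,f'):=a+\ell_\nu(f)+\ell_\nu(f')+\sum_{j\prec\nu}\big(\ell_j(f_j^+)+\ell_j(f_j^-)\big),$$
as well as $k(S):=a^{-1}\min\{S,1\}\,\mathbf 1\{s\ge\min\{S,1\}\}$. The score of $f$ is
$$Y(f):=\sum_\pm\frac{1\pm\chi(f,x_J)}2\;k\big(S_J(f,f_J^\mp)\big)\Big(\pm|J|\,\xi^z_J-\frac{|f(x_J)-z_J|}{2H}\Big).$$

3. Multiply each $p(f)$ by $e^{\eta Y(f)}$ and normalize.

In words, candidates above the median bet on a positive residual against candidates below it. The symmetry of $S_\nu$ makes these bets cancel on average. The growth of $S_\nu$ along paths ensures that the bets of $f^*$ cover a closed set. The small penalty in $Y(f)$ pays for the variance of the importance weights.

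**Theorem 6.** *Assume (1), and let $2\le|F|<\infty$ and $T\ge3$. Then Algorithm 1 with $a:=\min\{1,MD^3\sqrt{H\ln|F|/(T\ln T)}\}$ satisfies*
$$\mathrm{Reg}_T\le C\,H^{5/2}D^3M\sqrt{T\ln|F|\ln T}+12\,\varepsilon H^2D^2MT .$$

In particular, if $\varepsilon=0$ and the environment is the same in all episodes, then a randomly chosen one of the played policies is $\delta$-optimal after $\tilde O(H^5D^6M^2\delta^{-2}\ln|F|)$ episodes. Since Theorem 6 tolerates approximation errors, it also applies to nets of infinite classes.

**Corollary 7.** *Let $X=[0,1]^d$, and assume that the index is realizable in a known Hölder ball of smoothness $\alpha>0$. Then there is an algorithm with*
$$\mathrm{Reg}_T\le C\,H^{5/2}D^3M\,T^{\frac{\alpha+d}{2\alpha+d}}\sqrt{\ln T},$$
*where $C$ depends only on the ball.*

Algorithm 1 stores one weight per candidate. For linear classes this can be avoided, because the case $q=2$ of Theorem 4 yields confidence intervals from which the boosts can be read off. Assume that $X$ lies in the Euclidean unit ball of $\mathbb R^d$ and that
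$$\sigma_\nu=\langle w^*,x_\nu\rangle\qquad\text{for some }w^*\text{ with }\|w^*\|_2\le R.\tag{4}$$
We use an online Newton step [15]. Confidence sets have been derived from such updates before, see e.g. [18]. We write $\|x\|_A^2:=x^\top Ax$.

**Algorithm 2.** Set $L:=d\ln(1+T/d)$ and $\rho^2:=R^2+H^2D^2(4L+25\ln T)$. Start with $w:=0$ and $A:=I$. In each episode:

1. Let $z_\nu$ be $\langle w,x_\nu\rangle$ clipped to $[0,1]$, and let $\omega_\nu:=\min\{1,\rho\|x_\nu\|_{A^{-1}}\}$. Probe a uniformly drawn node $J$ with the boosts $s_l:=\omega_l+2\sum_{j\prec l}\omega_j$.

2. If $J$ was pulled, let $w'$ be the $\|\cdot\|_A$-projection of $w$ onto $\{v:0\le\langle v,x_J\rangle\le1\}$. Update first $A\leftarrow A+x_Jx_J^\top$ and then $w\leftarrow w'+2H|J|\,\xi^z_J\,A^{-1}x_J$.

The projection has a closed form, so the algorithm needs $O(d^2)$ arithmetic operations per revealed node, in addition to a priority queue.

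**Theorem 8.** *Assume (4) and let $T\ge3$. Then Algorithm 2 satisfies*
$$\mathrm{Reg}_T\le C\,MH(H+D)\big(R+HD\sqrt d\,\big)\sqrt{dT}\,\ln T .$$

The regret of linear bandits does not depend on the number of arms [1]. The next theorem, which adapts the construction of [23], shows that branching rules out such a bound.

**Theorem 9.** *Let $\beta=1/2$. For every $D\ge1$ there is a forest of depth $D$ with $M\le2\cdot3^{D^2}$ nodes and a dimension $d\le CD$ with the following property. For every algorithm and every $T\le3^D/16$, there is a fixed environment that satisfies (4) with $R=1$ and in which $\mathrm{Reg}_T\ge T/2$.*

We close this section by relating these bounds to earlier ones. For $\beta=0$ and $D=1$ our problem is the contextual bandit problem with $M$ actions. Its lower bound $\Omega(\sqrt{MT\ln|F|/\ln M})$ for large $T$, see [3], shows that Theorem 6 is optimal in $T$ and $|F|$ up to logarithmic factors. Likewise, the exponent in Corollary 7 cannot be improved, see [16]. We do not claim that the powers of $M$, $H$ and $D$ are optimal, and for finite non-branching arms [13] has a better dependence on the horizon and the number of arms. That result, however, needs a fixed model with few states, while ours allow arbitrary state spaces and changing kernels.

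The results in [4, 6] also avoid estimating a model, but they concern linear or generalized linear indices and arms with a single stage, for which the regression target is unbiased. They treat undiscounted search with costs, which is not formally a special case of our setting. Here the discount provides the curvature that is assumed in [6].

## 4 Proofs

### 4.1 Proofs of Section 2

We repeatedly use the following property of a $z$-greedy policy:
$$\text{if $l$ lies outside the subtree of $\mu$ and is pulled after $\mu$ became available, then }z_l\ge\kappa^z_\mu.\tag{5}$$
Indeed, if $\kappa_\mu^z>0$, take a path from $\mu$ to a terminal node on which all labels are at least $\kappa^z_\mu$. Its last node has not been pulled before $l$, so one of its nodes is available when $l$ is chosen.

**Proof of Lemma 1.** We omit the superscript $z$. Non-terminal nodes satisfy $\xi_\nu\ge0$ and $V_\nu=\kappa_\nu+\xi_\nu$. The inequality is therefore clear if no terminal node is pulled. Otherwise let $o=\nu_0\prec\dots\prec\nu_m=\tau$ be the path to $\tau$. We have $r_\tau=\kappa_\tau+\xi_\tau$, $\kappa_o=0$, and
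$$\kappa_{\nu_i}\le V_{\nu_{i-1}}=\kappa_{\nu_{i-1}}+\xi_{\nu_{i-1}}.$$
Summing these relations gives the inequality.

Now let the policy be greedy. If it pulls no terminal node, then there is none, and both sides vanish. Otherwise (5) shows that every sibling $\mu$ of $\nu_i$ satisfies $\kappa_\mu\le\min_{[\nu_i,\tau]}z$. Backward induction then gives
$$V_{\nu_{i-1}}=\kappa_{\nu_i}=\min_{l\in[\nu_i,\tau]}z_l.\tag{6}$$
It remains to show that $\xi_\nu=0$ for every pulled $\nu$ off the path. Suppose that a child $\mu$ of $\nu$ has $\kappa_\mu>z_\nu$. All other nodes that were available when $\nu$ was pulled have labels at most $z_\nu$, so by (5) they are never pulled. Hence $\tau\succ\nu$, a contradiction.

Finally, (3) shows that every policy satisfies
$$\mathbb E\sum_{\nu\in P}\xi^\sigma_\nu=\mathbb E\,\xi_o^\sigma=\mathbb E\,V_o^\sigma,\tag{7}$$
which yields the last assertion. ∎

The same argument identifies $\sigma_\nu$ with the classical index. For a policy that starts at $\nu$, stays in its subtree and may stop, it shows that the sum of $\xi^\sigma$ over the pulled nodes is at least $(r_\tau-\sigma_\nu)\mathbf 1\{\tau\text{ exists}\}$. Equality holds for the greedy policy that stops once all available indices are below $\sigma_\nu$. By (3), $\sigma_\nu$ is therefore the largest ratio of expected reward to expected number of pulls.

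**Proof of Lemma 2.** i) Reachability is clear. If $l$ is pulled and $\mu$ is a sibling of some $j\preceq l$, then (5) gives $b_l\ge\kappa^b_\mu\ge\kappa^z_\mu$. Hence $b_l\ge\max\{U_l,z_l\}$.

ii) Suppose that $J$ is not pulled. Since $J$ is reachable, we have $\tau\succeq\mu$ for a sibling $\mu$ of some $j\preceq J$. Whenever a node $i\in[\mu,\tau]$ was pulled, some $l\in[j,J]$ was available. The tie-breaking rule gives $z_i=b_i>b_l\ge U_l\ge\kappa^z_\mu$. Thus $\min_{[\mu,\tau]}z>\kappa^z_\mu$, which contradicts the definition of $\kappa_\mu^z$.

iii) Let $J$ be non-terminal. If it has no terminal descendant, then $\xi^z_J=\xi^b_J=0$. Otherwise $V^b_J=V^z_J+s_J$, and again $\xi^z_J=\xi^b_J$. The proof of Lemma 1, applied to $b$, shows that $\xi^b_J=0$ unless $J\prec\tau$. In the latter case the formula follows from (6). ∎

In the next two proofs we write $\kappa,V,\xi$ for the quantities defined by $z$, and $\kappa^*,V^*,\xi^*$ for those defined by $z^*$. By (1) we have $|V^*_\nu-V^\sigma_\nu|\le\varepsilon$, and hence
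$$|\xi^*_\nu-\xi^\sigma_\nu|\le2\varepsilon.\tag{8}$$

**Proof of Theorem 4.** Let $\Psi:=|\cdot|^q/q$, $\Psi_\nu:=\Psi(\kappa^*_\nu-\kappa_\nu)$, and $W_\nu:=\varphi_\nu(\xi_\nu-\xi^*_\nu)$.

*Step 1: one node.* If $\nu$ is terminal, then $W_\nu=|\Delta_\nu|^q\ge\Psi_\nu$. For non-terminal $\nu$ we claim that
$$W_\nu\ge\Psi_\nu-\Psi(V^*_\nu-V_\nu).\tag{9}$$
Since $V^*_\nu-V_\nu=(\kappa^*_\nu-\kappa_\nu)-(\xi_\nu-\xi^*_\nu)$, convexity bounds the right-hand side by $\psi\cdot(\xi_\nu-\xi^*_\nu)$ for every subgradient $\psi$ of $\Psi$ at $\kappa^*_\nu-\kappa_\nu$.

If $\xi_\nu>\xi^*_\nu$, then $\xi_\nu>0$, so $\kappa_\nu=z_\nu$ and $\kappa^*_\nu-\kappa_\nu\le\Delta_\nu$. We can then choose $\psi\le\varphi_\nu$. If $\xi_\nu<\xi^*_\nu$, then $\kappa^*_\nu=z^*_\nu$ and $\kappa^*_\nu-\kappa_\nu\ge\Delta_\nu$, and we can choose $\psi\ge\varphi_\nu$. This proves (9).

*Step 2: locating the source of the bias.* Call $\nu\ne o$ *active* if it is terminal or $\max\{V_\nu,V^*_\nu\}>\min\{z_\nu,z^*_\nu\}$. An inactive node satisfies $W_\nu=0$, $\kappa_\nu=V_\nu$, and $\kappa^*_\nu=V^*_\nu$.

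Let $\nu$ be active and non-terminal, and put $y:=\max\{V_\nu,V_\nu^*\}>0$. There is a child $l$ with $\max\{\kappa_l,\kappa^*_l\}=y$. Both $V_\nu$ and $V^*_\nu$ lie between $\kappa_l$ and $\kappa^*_l$, so $|V^*_\nu-V_\nu|\le|\kappa^*_l-\kappa_l|$. Moreover, all siblings of $l$ satisfy $\kappa\le y$. If $l$ is inactive, then $\max\{V_l,V_l^*\}=y$, and we repeat the construction at $l$. It ends at an active node $\mu=:n(\nu)$ with
$$\Psi(V^*_\nu-V_\nu)\le\Psi_{n(\nu)}.\tag{10}$$
No node of $[\nu,\mu)$ is terminal. For $l\in(\nu,\mu]$ we have
$$U_l\le\max\{U_\nu,y\},\qquad y\le z_l+|\Delta_l|,\qquad U_\nu\le z_\nu+g_\nu\le y+|\Delta_\nu|+g_\nu,$$
where the last step uses that $\nu$ is active. Together these estimates show $\nu\rightsquigarrow n(\nu)$. The map $n$ is injective, because $\nu$ is the nearest active strict ancestor of $n(\nu)$.

*Step 3: summation.* Let $\mathcal B$ be the set of active nodes in $\mathcal A$, and let $\mathcal B'\subset\mathcal B$ consist of the non-terminal ones. Since $\mathcal A$ is closed, $n$ maps $\mathcal B'$ injectively into $\mathcal B$. Moreover, $|\nu|\le|n(\nu)|-1$. By (9) and (10) we obtain
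$$\sum_{\nu\in\mathcal A}|\nu|W_\nu\ge\sum_{\nu\in\mathcal B}|\nu|\Psi_\nu-\sum_{\nu\in\mathcal B'}|\nu|\Psi_{n(\nu)}\ge\sum_{\nu\in\mathcal B}\Psi_\nu\ge\sum_{\nu\in\mathcal A\text{ terminal}}\Psi(\Delta_\nu).$$
Given $\mathcal O_\nu$, the node $\nu$ is terminal with probability $1/H$. The last sum therefore has expectation $(qH)^{-1}\mathbb E\sum_{\mathcal A}|\Delta_\nu|^q$. Finally, (3), (8) and $|\varphi_\nu|\le1$ give $\mathbb E\sum_{\mathcal A}|\nu|\varphi_\nu\xi^*_\nu\ge-2\varepsilon DM$, and the assertion follows. ∎

**Proof of Lemma 5.** By Lemma 1 and (7), the regret equals $H\,\mathbb E\sum_{\nu\in P}(\xi^\sigma_\nu-\xi^b_\nu)$. Since $\mathbb E|P|\le2H$, replacing $\xi^\sigma$ by $\xi^*$ costs at most $4\varepsilon H^2$.

For terminal $\nu$ we have $\xi^*_\nu-\xi^b_\nu\le|\Delta_\nu|+b_\nu-z_\nu$. For non-terminal $\nu\in P$, including $o$, the inequality $V^b_\nu\ge V_\nu$ gives
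$$\xi^*_\nu-\xi^b_\nu\le|\Delta_\nu|+(b_\nu-z_\nu)+(V^*_\nu-y)_+,\qquad y:=\max\{V_\nu,z_\nu\}.$$
Suppose that $V_\nu^*>y$. Then there is a path from a child of $\nu$ on which $z^*\ge V^*_\nu$ and whose only terminal node is the last one. Since $V_\nu\le y$, it has a first node $\mu$ with $z_\mu\le y$. This node satisfies $|\Delta_\mu|\ge V^*_\nu-y$.

All nodes of $(\nu,\mu)$ have labels above $y$, so $V_\nu\le y$ forces $\kappa\le y$ for every sibling of a node in $(\nu,\mu]$. For $l\in(\nu,\mu]$ it follows that
$$U_l\le\max\{U_\nu,y\}\le y+g_\nu\le z_l+|\Delta_l|+g_\nu .$$
Hence $\nu\rightsquigarrow\mu$, and thus $\mu\in\mathcal A$. In the sum over $\nu\in P$, each $|\Delta_\mu|$ is used only by $\mu$ and its ancestors, that is, at most $D+1\le2D$ times. ∎

### 4.2 Proofs of Section 3

**Proof of Theorem 6.** If $a=1$, the assertion follows from $\mathrm{Reg}_T\le HT$, so let $a<1$. In Steps 1 to 3 we fix an episode and condition on the past. For the analysis we draw $f^\pm_\nu$ at all nodes.

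Let $I_\nu$ be the indicator that $\nu$ is reachable, and let $G_\nu:=\max_{l\preceq\nu}g_l\in[0,1]$. By Lemma 2, $J$ is pulled if and only if $I_J=1$ and $G_J\le s$. Since $\Pr(s\ge y)=a/y$ for $y\in[a,1]$, we have for all $S\ge a$ and $G\in[0,1]$ that
$$\mathbb E_u\big[k(S)\mathbf 1\{G\le s\}\big]=\min\{1,S/G\}=\Pr\nolimits_u(G\le S/u),\tag{11}$$
where the minimum is read as $1$ if $G=0$. The variables $I_\nu$, $G_\nu$, $S_\nu$ and $\xi^z_\nu$ do not depend on $(J,u)$.

*Step 1: the score of $f^*$.* Using additional independent randomness, draw signs $\varphi_\nu\in\{-1,1\}$ with mean $\chi(f^*,x_\nu)$. They are subgradients of $|\cdot|$ at $\Delta_\nu$. We put
$$S^*_\nu:=S_\nu(f^*,f_\nu^{-\varphi_\nu}),\qquad\mathcal A:=\{o\}\cup\{\nu:I_\nu=1,\ G_\nu\le S^*_\nu/u\}.$$
For $\nu\prec l\preceq\mu$, the definitions give
$$S^*_\mu-S^*_\nu\ge\ell_\mu(f^*)-\ell_\nu(f^*)\ge|\Delta_\nu|+|\Delta_l|,$$
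where $S^*_o:=\ell_o(f^*):=0$. On the other hand, $\nu\rightsquigarrow\mu$ implies $G_\mu\le G_\nu+|\Delta_\nu|+\max_{l\in(\nu,\mu]}|\Delta_l|$. Since $u<1$, the set $\mathcal A$ is closed. It contains all pulled nodes, by Lemma 2 and $s\le a/u\le S^*_\nu/u$.

Write $\Lambda:=\mathbb E\sum_{\mathcal A}|\Delta_\nu|$. By (11) and Theorem 4 with $q=1$,
$$M\,\mathbb E\,Y(f^*)=\mathbb E\sum_{\nu\in\mathcal A}\Big(|\nu|\varphi_\nu\xi^z_\nu-\frac{|\Delta_\nu|}{2H}\Big)\ge\frac{\Lambda}{2H}-2\varepsilon DM.\tag{12}$$

*Step 2: the average score.* Define $h_\nu(y):=y\min\{1,y/G_\nu\}$ and
$$B_\nu:=I_\nu\sum_fp(f)\,h_\nu\big(|f(x_\nu)-z_\nu|\big),\qquad B:=\mathbb E\sum_\nu B_\nu .$$
We average $Y(f)$ over $f\sim p$ and over $f_J^\pm$. For either sign, one argument of $S_J$ then has distribution $p^+_{x_J}$ and the other independently has distribution $p^-_{x_J}$. Since $S_J$ is symmetric, the terms containing $\xi^z_J$ cancel. For the penalty we use (11) and $S_\nu(f,f')\ge|f(x_\nu)-z_\nu|$. This yields
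$$\mathbb E\sum_fp(f)Y(f)\le-\frac{B}{2HM}.\tag{13}$$

*Step 3: the second moment.* The last factor in $Y(f)$ is bounded by $2D$, and $k(S)\le S/a$. Jensen's inequality and (11) thus give
$$\mathbb E\sum_fp(f)Y(f)^2\le\frac{4D^2}{aM}\sum_\nu\mathbb E\big[I_\nu\,h_\nu\big(S_\nu(f_\nu^+,f_\nu^-)\big)\big].$$
The function $\sqrt{h_\nu}$ is subadditive, because $\sqrt{h_\nu(y)}/y$ is non-increasing. Hence $h_\nu(y_1+\dots+y_m)\le m\sum_ih_\nu(y_i)$.

Now $S_\nu(f^+_\nu,f^-_\nu)$ is a sum of $1+2|\nu|^2\le3D^2$ terms. These are $a$ and the numbers $|f_j^\pm(x_i)-z_i|$ for $i\preceq j\preceq\nu$, each of which occurs at most twice. For $i\preceq\nu$ we have $I_\nu h_\nu\le I_ih_i$, and in addition $p^+_{x_j}+p^-_{x_j}=2p$. The expectation on the right is therefore at most $3D^2(a+4DB)$, and we conclude that
$$\mathbb E\sum_fp(f)Y(f)^2\le12D^4+48D^5B/a.\tag{14}$$

*Step 4: summation over episodes.* We have $\eta|Y(f)|\le2D\eta/a\le1$, and $e^y\le1+y+y^2$ for $y\le1$. The usual potential argument for exponential weights [5] gives
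$$\sum_tY_t(f^*)\le\frac{\ln|F|}\eta+\sum_t\sum_fp_t(f)\big(Y_t(f)+\eta Y_t(f)^2\big).$$
By the choice of $\eta$, the terms containing $B$ in (13) and (14) cancel. With (12) we obtain
$$\mathbb E\sum_t\Lambda_t\le\frac{192H^2M^2D^5\ln|F|}a+\frac{aT}{4D}+4\varepsilon HDMT .$$
Moreover, $\mathbb E\sum_{\nu\in P}(b_\nu-z_\nu)\le H\,\mathbb E s=Ha(1+\ln(1/a))$. Lemma 5 now yields
$$\mathrm{Reg}_T\le\frac{384H^3M^2D^6\ln|F|}a+H^2aT\big(2+\ln(1/a)\big)+12\varepsilon H^2D^2MT .$$
Inserting the value of $a$, which satisfies $a\ge1/T$, finishes the proof. ∎

**Proof of Corollary 7.** The Hölder ball has an $\varepsilon$-net $F$ in the supremum norm with $\ln|F|\le C\varepsilon^{-d/\alpha}$. We clip its elements to $[0,1]$ and apply Theorem 6 with $\varepsilon:=T^{-\alpha/(2\alpha+d)}$. ∎

**Proof of Theorem 8.** Let $\Phi_t$ be the value of $\|w-w^*\|_A^2$ at the start of episode $t$, and let $t_0$ be the first $t$ with $\Phi_t>\rho^2$. We fix an episode $t<t_0$ and condition on the past. Then $|\Delta_\nu|\le\omega_\nu$ for all $\nu$, where $\Delta_\nu=\sigma_\nu-z_\nu$. Put
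$$\mathcal A:=\{o\}\cup\{\nu\text{ reachable}:g_l\le s_l\text{ for all }l\in(o,\nu]\}.$$
This set does not depend on $J$. It is closed, since $s_l\ge s_\nu+\omega_\nu+\omega_l$ for $\nu\prec l$, with $s_o:=\omega_o:=0$. By Lemma 2 it contains all pulled nodes, and $J$ is pulled if and only if $J\in\mathcal A$.

*Step 1: validity of the confidence intervals.* Write $\gamma:=2H|J|\xi^z_J$, so that $|\gamma|\le2HD$. The projection does not increase the $\|\cdot\|_A$-distance to $w^*$, and it satisfies $\langle w',x_J\rangle=z_J$. Expanding the square gives
$$\Phi_{t+1}\le\Phi_t+Z_t+4H^2D^2\,\mathbf 1\{J\in\mathcal A\}\|x_J\|^2_{A_{t+1}^{-1}},\qquad Z_t:=\mathbf 1\{J\in\mathcal A\}(\Delta_J^2-2\gamma\Delta_J).$$
Let $m_t:=\mathbb E[\mathbf 1\{J\in\mathcal A\}\Delta_J^2]$. Theorem 4 with $q=2$ and $\varepsilon=0$ shows that $\mathbb E[\mathbf 1\{J\in\mathcal A\}\gamma\Delta_J]\ge m_t$, and hence $\mathbb EZ_t\le-m_t$. Since $|Z_t|\le5HD|\Delta_J|$, we obtain the variance bound
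$$\mathbb EZ_t^2\le25H^2D^2m_t\le-25H^2D^2\,\mathbb EZ_t .$$
For $\lambda:=1/(25H^2D^2)$ it follows that $\mathbb Ee^{\lambda Z_t}\le1$. The process $\exp(\lambda\sum_{i<\min\{t,t_0\}}Z_i)$ is thus a supermartingale.

The terms $\|x_J\|^2_{A_{t+1}^{-1}}$ sum to at most $\ln\det A_{T+1}\le L$, and $\Phi_1\le R^2$. Therefore $t_0\le T$ implies $\lambda\sum_{i<t_0}Z_i>\ln T$. By Markov's inequality this has probability at most $1/T$, so the episodes $t\ge t_0$ contribute at most $H$ to the regret.

*Step 2: the regret before $t_0$.* We have $b_l-z_l\le2\sum_{j\preceq l}\omega_j$. From the moment a node $j$ is selected, at most $H$ pulls are made in expectation. Hence
$$\mathbb E\sum_{l\in P}(b_l-z_l)\le2H\,\mathbb E\sum_{j\in P}\omega_j.$$
By Lemma 5, the regret of the episode is at most
$$2H(D+H)\,\mathbb E\sum_{\nu\in\mathcal A}\omega_\nu=2H(D+H)M\,\mathbb E\big[\mathbf 1\{J\text{ is pulled}\}\,\omega_J\big].$$
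The elliptical potential lemma [1, Lemma 11] states that the sum of $\min\{1,\|x_J\|^2_{A_t^{-1}}\}$ over all updates is at most $2L$. Using $\rho\ge1$ and the Cauchy–Schwarz inequality, we arrive at
$$\mathrm{Reg}_T\le2H(D+H)M\rho\sqrt{2LT}+H,$$
which implies the assertion. ∎

**Proof of Theorem 9.** Let $K:=3^D$. By Hoeffding's inequality for random sign vectors, there are $K$ unit vectors in dimension $O(D)$ whose pairwise inner products are at most $1/27$ in absolute value. We multiply them by $\sqrt{25/27}$ and append the coordinate $\sqrt{2/27}$. This gives unit vectors $v_1,\dots,v_K$ with
$$1/27\le\langle v_c,v_{c'}\rangle\le1/9\qquad\text{for }c\ne c'.$$
The nodes are the words $\nu=c_1\dots c_m$ over $\{1,\dots,K\}$ with $1\le m\le D$ and distinct consecutive letters, ordered by extension. Their contexts are
$$x_\nu:=C_\nu v_{c_m},\qquad C_\nu:=\prod_{i<m}3\langle v_{c_i},v_{c_{i+1}}\rangle\le3^{1-m}.$$
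Fix a letter $c^*$, and put $w^*:=v_{c^*}$ and $y_\nu:=\langle w^*,x_\nu\rangle$. If $\nu$ is a leaf or ends in $c^*$, let $r_\nu$ be Bernoulli with mean $y_\nu$. Otherwise let $r_\nu:=0$.

We show $\sigma_\nu=y_\nu$ by induction from the leaves. For $\beta=1/2$ the index equation reads $y=\mathbb Er_\nu+\mathbb E(V^\sigma_\nu-y)_+$. Every child of $\nu$ that does not end in $c^*$ has index at most $C_\nu/27\le y_\nu$. This settles the case in which $\nu$ is a leaf or ends in $c^*$.

In the remaining case, $\nu$ has a child $\mu$ ending in $c^*$, with $y_\mu=C_\mu=3y_\nu$. If $\mu$ is terminal, then $\kappa^\sigma_\mu=3y_\nu$. Otherwise $\kappa^\sigma_\mu\le C_\mu/27\le y_\nu$. Thus $\mathbb E(V^\sigma_\nu-y_\nu)_+=y_\nu$, as required.

Now draw $c^*$ uniformly, and couple the run of the algorithm with its run in the environment without rewards. The two runs agree until a positive reward appears. The second run is independent of $c^*$ and makes at most $2T$ pulls in expectation. Each of these nodes ends in $c^*$ with probability $1/K$, and otherwise its mean reward is at most $1/K$. A positive reward therefore appears with probability at most $4T/K$, and from then on the expected reward is at most $2T$. Hence the algorithm collects at most $8T^2/K\le T/2$ in expectation. Pulling the root $c^*$ yields reward $1$ in every episode, so the regret is at least $T/2$ for some $c^*$. ∎
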